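\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Stochastic neural field equations:\\ What survives rough noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural field equations are often written with a noise that is white in space as well as in time, whereas their rigorous theory requires the noise to be smoothed. We study what happens when the smoothing is removed. We first consider additive noise on the $N$-dimensional torus with spectral density of order $|k|^{-2s}$, $0\le s<N/2$, smoothed by a compactly supported kernel whose Fourier transform has a polynomial lower bound. The gain function and the connectivity may be renormalized in any way. Assuming only that the synaptic inputs converge in law in a space of spatially regular functions, we prove that the limit solves a neural field equation whose nonlinearity is a local Wick polynomial, with an extra input independent of the noise. The polynomial is either linear or of degree less than $N/(N-2s)$, and every such degree occurs. In this setting a nonlinear limit therefore exists if and only if $s>N/4$, and for space-time white noise every limit is linear. We then fix Lipschitz coefficients, with a bounded gain, and let a multiplicative It\^o noise on $\R^N$ become white. If the diffusion coefficient has a zero, the input converges to a deterministic limit governed by a kinetic equation on the set of zeros. If it has none, and the gain has limits at $\pm\infty$, the neurons decouple.
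\vspace{5pt}

\noindent\textit{Keywords:} Stochastic neural field equations, space-time white noise, renormalization, triviality, Wick polynomials, strong noise limit.
\vspace{5pt}

\noindent\textit{AMS subject classifications:} 60H20, 60H40, 60G60, 92C20.
\end{abstract}

\section{Introduction}

Neural field equations, which go back to Wilson and Cowan \cite{WC} and Amari \cite{Am}, describe a piece of cortex as a continuum of voltages coupled through an integral operator. To understand how fluctuations move fronts and bumps of activity \cite{BW,KE}, one adds a noise and arrives at
\begin{equation}\label{NF}
dY(t,x)=\Big[-Y(t,x)+\int w(x,y)G(Y(t,y))\,dy\Big]dt+\sigma(Y(t,x))\,dW(t,x).
\end{equation}
Here $G$ is the gain function, $w$ the connectivity kernel and $\sigma$ the diffusion coefficient. We call the integral term the \emph{synaptic input}.

Faugeras and Inglis \cite{FI} showed that \eqref{NF} is well-posed when $W$ is a trace-class Wiener process, or a white noise convolved in space with some $\varphi\in L^2$. The rigorous work on large deviations \cite{KR}, fronts \cite{KS,IM} and ergodicity \cite{OT} likewise uses function-valued noise. In the applied literature, on the other hand, the spatial correlation is often a Dirac mass, with a cutoff inserted where needed \cite{BW,Ti}. Since nothing in \eqref{NF} regularizes the noise, $Y$ is then a distribution, and neither $G(Y)$ nor $\sigma(Y)$ is defined. This difficulty is pointed out in \cite[Section 3]{FI} and left aside there. Is the smoothing a technical convenience, which can be removed afterwards, or is it part of the model? There are two natural ways of trying to remove it, and we examine both.

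The first is to let the coefficients depend on the smoothing scale $\eps$, as for singular stochastic PDEs \cite{DD}. We do this on the torus, for additive noise with spatial covariance $(1-\Delta)^{-s}$, $0\le s<N/2$. White noise is the case $s=0$, and the random field theory of \cite{FI} corresponds to $s>N/2$. For each $\eps$ the gain and the kernel must be regular enough to define the equation, but their dependence on $\eps$ is arbitrary. We require a polynomial lower bound on the Fourier transform of the mollifier, and tightness of the inputs in $L^2(0,T;H^r)$ for a suitable $r$. Our main result, Theorem \ref{thm:main}, classifies the limits. For $N\le4$ it says that every limit satisfies
\begin{equation}\label{intro:limit}
dY(t,x)=\Big[-Y(t,x)+\sum_{n=1}^{d}\int w_n(t,x,y)\,\wick{Y(t,y)^n}\,dy+\xi(t,x)\Big]dt+dW(t,x),
\end{equation}
where the $w_n$ are deterministic, $\xi$ is independent of $W$, and
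\begin{equation}\label{degree}
d=\max\big(\{1\}\cup\{n\in\mathbb N:\ n(N-2s)<N\}\big).
\end{equation}
In higher dimensions the statement is the same, with a slightly wider class of local polynomials. The degree $d$ is attained (Proposition \ref{prop:sharp}). Thus no sigmoid survives for any $s<N/2$, and no nonlinearity at all survives for $s\le N/4$.

The second way is to keep $G$, $w$ and $\sigma$ fixed and let $\varphi$ tend to a Dirac mass. Here we work on $\R^N$ with multiplicative It\^o noise, under the hypotheses of \cite{FI}, with bounded deterministic initial data and square integrable $w(x,\cdot)$. Theorem \ref{thm:fixed} shows that the outcome is decided by the zeros of $\sigma$. If there are any, the voltage is driven onto them and the input converges to a deterministic limit, which can be nonlinear. If there are none, and $G$ has limits at $\pm\infty$, the interaction disappears.

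Several earlier results are close to ours. Triviality for a given nonlinearity is known for stochastic PDEs \cite{HRW}. So is the emergence of an independent noise when a given nonlinearity is rescaled beyond the point at which its variance diverges \cite{Ha,GH}. For a fixed square integrable function of a Gaussian field, the alternative between Wick powers and Gaussian limits is that of Dobrushin and Major \cite{DM} and Breuer and Major \cite{BM}. Dobrushin and Kelbert \cite{DK} described the square integrable local additive functionals of a generalized Gaussian field, and Lemma \ref{lem:local} is a periodic version of their description.

The difficulty in Theorem \ref{thm:main} is that the nonlinearity is unknown and no moment is controlled, so that it cannot usefully be expanded in Hermite polynomials. It also acts inside a feedback loop. We use an anti-concentration inequality to turn tightness into a bound on the influence of small blocks of noise. An integration by parts based on resampling, of the kind used in Stein's method \cite{Ch}, then identifies the conditional law of the limit. The loop is closed by a contiguity argument in the manner of Le Cam \cite{LC}. In the second part, the reduction to one site is the usual mean-field coupling \cite{Sz}; see \cite{To} for neural fields. The collapse of a strongly forced diffusion onto two zeros of $\sigma$ is proved in \cite{BC}, in a much finer topology. We need arbitrary closed zero sets and time-dependent drifts, and use a different argument.

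The article is organized as follows. Section \ref{sec:ren} treats renormalized coefficients: a structure theorem for additive functionals is proved in Section \ref{sec:add} and applied to the neural field in Section \ref{sec:class}. Section \ref{sec:fixed} treats fixed coefficients. The two approaches are compared in Section \ref{sec:comp}, and Section \ref{sec:concl} concludes.

\vspace{0.2cm}
\noindent\textbf{Notation:} We write $\T^N=\R^N/\mathbb Z^N$ and $\langle k\rangle=(1+4\pi^2|k|^2)^{1/2}$. The Sobolev space $H^r$ on $\T^N$ has norm $(\sum_k\langle k\rangle^{2r}|\hat u(k)|^2)^{1/2}$, and $\langle\cdot,\cdot\rangle$ without a subscript extends the $L^2$ product. The norm of a random variable in $L^p(\Omega)$ is $\|\cdot\|_p$, and $\mu(f)=\int f\,d\mu$. The horizon $T>0$ is fixed. Constants $C$ may change from line to line.

\section{Stochastic neural fields with renormalized coefficients}\label{sec:ren}

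Throughout this section $s\in[0,N/2)$ is fixed, $\beta:=N-2s\in(0,N]$, and $d$ is given by \eqref{degree}. Note that $d=1$ exactly when $s\le N/4$.

\subsection{Rough Gaussian fields and local Wick polynomials}

Let $R$ be the convolution kernel of $(1-\Delta)^{-s}$ on $\T^N$. It is a Dirac mass if $s=0$ and a periodized Bessel kernel otherwise. In both cases
\begin{equation}\label{R}
|\partial^\alpha R(x)|\le C_\alpha|x|^{-\beta-|\alpha|},\qquad x\neq0 .
\end{equation}
Let $X$ be the centered Gaussian element of $H^{-N}$ with covariance $R$. For $h$ in its Cameron--Martin space $H^s$, put $X(h)=\langle X,(1-\Delta)^sh\rangle$. Then
\[
\E[X(h)X(h')]=\langle h,h'\rangle_{H^s},\qquad \E[X(h)\langle X,\psi\rangle]=\langle h,\psi\rangle .
\]
We write $D\Phi$ for the Malliavin derivative of $\Phi$, $\partial_h\Phi=\langle D\Phi,h\rangle_{H^s}$ and $\partial_h^*\Phi=X(h)\Phi-\partial_h\Phi$. The same notation is used when $X$ is a vector of $p$ independent copies of the field, $h$ being then $\R^p$-valued. A \emph{polynomial} of degree at most $n$ is an element of the sum of the Wiener chaoses of orders $0,\dots,n$.

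We use the following standard facts.
\begin{itemize}
\item[(F1)] Let $\cG_1,\cG_2$ be closed subspaces of a Gaussian Hilbert space, and let $\rho$ be the norm of the orthogonal projection $\pi:\cG_1\to\cG_2$. The conditional expectation $L^2(\sigma(\cG_1))\to L^2(\sigma(\cG_2))$ acts on the $n$th chaos as $\pi^{\otimes n}$. Hence it has norm at most $\rho^n$ on the chaoses of order $\ge n$, and it is compact if $\pi$ is compact and $\rho<1$. By Nelson's hypercontractivity theorem, $\E|F_1F_2|\le\|F_1\|_{1+\rho}\|F_2\|_{1+\rho}$ if $F_i$ is $\sigma(\cG_i)$-measurable \cite[Chapters 4 and 5]{Ja}.
\item[(F2)] A non-zero polynomial $q$ of degree at most $n$ satisfies $\bP(|q|\le t\|q\|_2)\le C_nt^{1/n}$ \cite{CW}. A limit in probability of polynomials of degree at most $n$ is again such a polynomial \cite[Chapter 6]{Ja}.
\item[(F3)] For real numbers $v_j$ and independent uniform signs, the Kolmogorov--Rogozin--Esseen inequality gives $\bP(|\sum_j\pm v_j|\le L)\le C_L(\sum_jv_j^2\wedge1)^{-1/2}$ \cite[Chapter 2]{Pe}.
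\item[(F4)] A measurable function of $X$ that is almost surely invariant under each shift in a dense subspace of $H^s$ is almost surely constant \cite[Chapter 2]{Bo}.
\end{itemize}

\begin{defin}
A polynomial $P$ of $X$ is a \emph{local Wick polynomial} if
\[
\E\big[P\ \wick{X(h_1)\cdots X(h_n)}\big]=0
\]
whenever $n\ge2$, the $h_i$ are smooth, and $h_1,h_2$ have disjoint supports.
\end{defin}

The basic examples are the Wick powers $\langle u,\wick{X^n}\rangle$, $n\le d$. Such a power is the element of the $n$th chaos whose pairing with $\wick{X(h_1)\cdots X(h_n)}$ equals $n!\langle u,h_1\cdots h_n\rangle$. It exists for every distribution $u$ such that $\sum|\hat u(k_1+\dots+k_n)|^2\prod_i\langle k_i\rangle^{-2s}<\infty$. For $n=1$ it is just $\langle X,u\rangle$.

\begin{lem}\label{lem:local}
A local Wick polynomial $P$ of the scalar field $X$ has degree at most $d$. If $N\le4$ or $d=1$, then $P=\E P+\sum_{n=1}^d\langle u_n,\wick{X^n}\rangle$ for some distributions $u_n$.
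\end{lem}

\begin{proof}
Let $n\ge2$. The formula $p_n(h_1\otimes\dots\otimes h_n)=\E[P\ \wick{X(h_1)\cdots X(h_n)}]$ defines a symmetric distribution on $(\T^N)^n$, and $P\in L^2$ gives
\begin{equation}\label{sum}
\sum_{k_1,\dots,k_n}|\hat p_n(k_1,\dots,k_n)|^2\prod_i\langle k_i\rangle^{-2s}<\infty .
\end{equation}
By locality and symmetry, $p_n$ is supported on the diagonal. Fix $k=k_1+\dots+k_n$. As a function of $k'=(k_1,\dots,k_{n-1})$, $\hat p_n$ is the Fourier transform of a distribution supported at the origin of $(\T^N)^{n-1}$, and is therefore a polynomial.

If this polynomial is non-zero and has degree $j$, its modulus is at least $c|k'|^j$ for large $k'$ in some open cone. Moreover $\prod_i\langle k_i\rangle^{-2s}\ge c_k\langle k'\rangle^{-2ns}$. So \eqref{sum} forces $2j-2ns+N(n-1)<0$, that is,
\[
n\beta+2j<N .
\]
This gives $n\le d$. If $N\le4$ it also gives $j\le1$. A symmetric affine function on $\{k_1+\dots+k_n=k\}$ is constant, as one sees by averaging over permutations. Thus $\hat p_n$ depends only on $k$, which is the stated form.
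\end{proof}

\subsection{Limits of additive functionals}\label{sec:add}

Let $X$ consist of $p$ independent copies of the field, viewed in $E=(H^{-N})^p$. We call $S:E\to\R^l$ an \emph{additive functional of range $\eps$} if
\[
S(\omega)=\int_{\T^N}S_y(\omega)\,dy,
\]
where $(y,\omega)\mapsto S_y(\omega)$ is bounded and Borel, and $S_y(\omega)$ depends only on the restriction of $\omega$ to the closed ball $B(y,\eps)$. In the next theorem no bound uniform in $\eps$ is assumed. Infinite limits must be allowed for the application.

\begin{thm}\label{thm:add}
Let $S_\eps$ be additive functionals of range $\eps$. Suppose that, along a sequence $\eps\to0$, $(X,S_\eps(X))$ converges in law in $E\times[-\infty,\infty]^l$ to $(X,S)$, and that $\bP(S^i\in\R)>0$ for every $i$. Then there is a vector $P=(P^1,\dots,P^l)$ of centered local Wick polynomials such that $S-P(X)$ is independent of $X$.
\end{thm}

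\begin{proof}
Choose $L,c_0>0$ with $\bP(|S^i|<L)>c_0$ for all $i$. The same bound holds for $S_\eps^i$ when $\eps$ is small. Fix a smooth $h\ne0$. Let $1/\delta$ be a large integer and $\Lambda=\log(1/\delta)$. We always take $\eps<\delta/4$. Constants do not depend on $\delta$ or $\eps$, and $\eta$ denotes any quantity bounded by $\delta^{\beta/2}\Lambda^C$.

\vspace{0.2cm}
\noindent\textit{Step 1: Blocks.}
Take a smooth partition of unity $\chi_j(x)=\chi(x/\delta-j)$, with $\chi$ supported in $[-1,1]^N$. It is indexed by a discrete torus, on which $|i-j|$ denotes the sup-distance. Discard the $j$ with $\chi_jh=0$, and write $\chi_jh=a_je_j$ with $a_j>0$ and $\|e_j\|_{H^s}=1$. By scaling and interpolation, $a_j\le C\delta^{N/2-s}=C\delta^{\beta/2}$. The supports overlap a bounded number of times, so the expression of the $H^s$ norm by derivatives and differences gives $\|\sum b_je_j\|_{H^s}^2\le C_0\sum b_j^2$. Equivalently,
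\begin{equation}\label{bessel}
\sum_j\langle e_j,f\rangle_{H^s}^2\le C_0\|f\|_{H^s}^2 .
\end{equation}
Put $c=1/(2\sqrt{C_0})\le1/2$. By \eqref{bessel}, on an extension of the probability space we can write
\[
X=X_0+c\sum_jg_je_j,
\]
with the $g_j$ independent standard normal variables and $X_0$ a Gaussian field independent of them. Then $\E[g_j|X]=cX(e_j)$. Let $(g_j')$ be an independent copy of $(g_j)$, and set
\[
X^{(j)}=X+c(g_j'-g_j)e_j,\qquad V_j=S_\eps(X)-S_\eps(X^{(j)}).
\]

Let $Q_j$ be the cube with center $\delta j$ and side $4\delta$. Let $\cG_j$ be the Gaussian space spanned by $g_j$, $g_j'$ and the $\langle X,\psi\rangle$ with $\psi$ supported in $Q_j$. By additivity, $V_j$ is $\sigma(\cG_j)$-measurable. For $u=\langle X,\psi\rangle+\alpha g_j+\alpha'g_j'\in\cG_j$, the bound $c\le1/2$ gives
\begin{equation}\label{angle}
\|\psi\|_{H^{-s}}^2+\alpha^2\le2\|u\|_2^2 .
\end{equation}
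If $|i-j|\ge10$, then $g_i$ and $g_i'$ are orthogonal to $\cG_j$, and symmetrically. Hence the covariance of $u\in\cG_i$ and $u'\in\cG_j$ is $\langle R_{ij},\psi\otimes\psi'\rangle$. Here $R_{ij}(x,y)$ is $R(x-y)$ multiplied by cutoffs at scale $\delta$ that equal one on $Q_i\times Q_j$. By \eqref{R}, the $H^s\otimes H^s$ norm of $R_{ij}$ is at most $C\delta^{N-2s}(\delta|i-j|)^{-\beta}$. So the projection $\cG_i\to\cG_j$ is Hilbert--Schmidt, and its operator norm satisfies
\begin{equation}\label{rho}
\rho_{ij}\le C|i-j|^{-\beta}.
\end{equation}

\vspace{0.2cm}
\noindent\textit{Step 2: Tightness bounds the influences.}
We claim that
\begin{equation}\label{infl}
\sum_j\E\big[(1+g_j^2)(|V_j|^2\wedge1)\big]\le\Lambda^C .
\end{equation}
We may treat each coordinate of $S_\eps$ separately. We may also restrict the sum to a set $J$ of indices at mutual distance at least $10$, since boundedly many such sets cover all indices.

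Let $X^J$ be obtained from $X$ by replacing $g_j$ with $g_j'$ for all $j\in J$. No ball of radius $\eps$ meets two of the supports of the $e_j$, $j\in J$. Therefore
\[
S_\eps(X)-S_\eps(X^J)=\sum_{j\in J}V_j,
\]
and exchanging $g_j$ with $g_j'$ changes the sign of $V_j$ and leaves the other terms unchanged. The variables $S_\eps(X)$ and $S_\eps(X^J)$ are conditionally independent with the same law, given $X_0$ and $(g_i)_{i\notin J}$. Thus $\bP(|\sum_JV_j|\le2L)\ge c_0^2$. Put $\Theta_j=V_j^2\wedge1$ and $\Theta=\sum_J\Theta_j$. By (F3) there is a constant $M$ such that
\begin{equation}\label{small}
\bP(\Theta\le M)\ge c_0^2/2 .
\end{equation}

We now bound the variance of $\Theta$. Write $\theta_j=\E\Theta_j$. The pairs with $|i-j|\le\Lambda^{2/\beta}$ contribute at most $C\Lambda^{2N/\beta}\E\Theta$. The pairs with $\theta_i\theta_j\le\delta^{4N}$ contribute at most $\delta^{2N}$ each, by Cauchy--Schwarz, and so at most $1$ in total. For the remaining pairs $\rho_{ij}\le C\Lambda^{-2}$. Since $0\le\Theta_j\le1$, (F1) gives
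\[
\E[\Theta_i\Theta_j]\le(\theta_i\theta_j)^{1/(1+\rho_{ij})}\le\theta_i\theta_j\,e^{4N\Lambda\rho_{ij}}\le(1+C/\Lambda)\theta_i\theta_j .
\]
Together with \eqref{small}, this yields
\[
\tfrac12c_0^2(\E\Theta-M)_+^2\le\operatorname{Var}\Theta\le1+C\Lambda^{2N/\beta}\,\E\Theta+C\Lambda^{-1}(\E\Theta)^2 .
\]
Hence $\E\Theta\le C\Lambda^{2N/\beta}$ for small $\delta$. The weight $1+g_j^2$ is at most $1+\Lambda^2$ on $\{|g_j|\le\Lambda\}$, and the complementary events contribute at most $C\delta^{-N}e^{-\Lambda^2/4}$ in total. This proves \eqref{infl}.

\vspace{0.2cm}
\noindent\textit{Step 3: Integration by parts.}
Let $\mathcal C$ be the span of the products $\prod_if_i(z_i)$, where each $f_i$ is smooth with compactly supported derivative. This space is stable under derivatives and translations, and is dense in $C([-\infty,\infty]^l)$. Take $f\in\mathcal C$, and a function $\Phi$ of $X$ with $[\Phi]:=\|\Phi\|_\infty+\|D\Phi\|_2<\infty$.

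Write $F=f(S_\eps(X))$ and $F_j=f(S_\eps(X^{(j)}))$. Since $F_j$ does not depend on $g_j$, integration by parts in $g_j$ gives $\E[F_j(g_j\Phi-c\,\partial_{e_j}\Phi)]=0$. Using $h=\sum a_je_j$ and $\E[g_j|X]=cX(e_j)$, we obtain the exact identity
\[
\E[F\,\partial_h^*\Phi]=\sum_ja_j\,\E\big[(F-F_j)(c^{-1}g_j\Phi-\partial_{e_j}\Phi)\big].
\]
We have
\[
|F-F_j|^2+\big|F-F_j-\nabla f(S_\eps)\cdot V_j1_{\{|V_j|\le1\}}\big|\le C_f(|V_j|^2\wedge1).
\]
By Cauchy--Schwarz, \eqref{bessel} and \eqref{infl}, the terms containing $\partial_{e_j}\Phi$ sum to at most $C_f\eta\|D\Phi\|_2$. Setting $D_j^\eps=c^{-1}a_jg_jV_j1_{\{|V_j|\le1\}}$ and using \eqref{infl} again, we find
\begin{equation}\label{ibp1}
\Big|\E[f(S_\eps)\partial_h^*\Phi]-\E\Big[\Phi\,\nabla f(S_\eps)\cdot\sum_jD_j^\eps\Big]\Big|\le C_f\eta[\Phi],
\qquad\sum_j\|D_j^\eps\|_2^2\le\eta^2 .
\end{equation}

\vspace{0.2cm}
\noindent\textit{Step 4: Passage to the limit.}
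Fix $\delta$. Along a subsequence, each $D_j^\eps$ converges weakly in $L^2(\sigma(\cG_j))$ to some $D_j$, and $\sum\|D_j\|_2^2\le\eta^2$. Once $|i-j|$ exceeds a constant we have $\rho_{ij}<1$. The compactness in (F1) then gives $\E[(D_i^\eps-D_i)\cdot(D_j^\eps-D_j)]\to0$. Only neighboring pairs remain, so
\[
\limsup_{\eps\to0}\Big\|\sum_j(D_j^\eps-D_j)\Big\|_2\le\eta .
\]
Fix an integer $n_0>N/\beta$. By \eqref{rho}, $\sum_j\rho_{ij}^{n_0}\le C$. So by (F1), the component of $\sum_jD_j$ in the chaoses of order $\ge n_0$ has norm at most $\eta$. Let $q_\delta$ be the conditional expectation, given $X$, of the remaining component. It is a vector of polynomials of $X$ of degree less than $n_0$.

Since the law of $X$ does not depend on $\eps$, we have $\E[\Psi(X)f(S_\eps)]\to\E[\Psi(X)f(S)]$ for every integrable $\Psi$ and every $f\in\mathcal C$. Hence \eqref{ibp1} gives
\begin{equation}\label{ibp2}
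\big|\E[f(S)\partial_h^*\Phi]-\E[\Phi\,\nabla f(S)\cdot q_\delta]\big|\le C_f\eta[\Phi].
\end{equation}

This inequality bounds $q_\delta$. Let $q=q_\delta^i\ne0$. Take $\Phi=\arctan(q/\|q\|_2)$, for which $[\Phi]\le2+\sqrt{n_0}$. Take $f(z)=f_i(z_i)$ with $f_i$ non-decreasing and $f_i'\ge1$ on $[-L,L]$. The first expectation in \eqref{ibp2} is then bounded. By (F2), the second is at least
\[
\|q\|_2\,t\arctan(t)\,\big(c_0-Ct^{1/n_0}\big)
\]
for any $t>0$. Choosing $t$ small, we get $\|q_\delta\|_2\le C$. Along a sequence $\delta\to0$, $q_\delta$ therefore converges weakly to a vector $q_h$ of polynomials of degree less than $n_0$, and
\begin{equation}\label{ibp3}
\E[f(S)\,\partial_h^*\Phi]=\E[\Phi\,\nabla f(S)\cdot q_h]\qquad\text{for all $f$ and $\Phi$ as above.}
\end{equation}

\vspace{0.2cm}
\noindent\textit{Step 5: The conditional law is a translate.}
Let $\kappa(\omega)$ be the conditional law of $S$ given $X=\omega$. By \eqref{ibp3}, $\kappa(\omega)(f)$ has weak derivative $\kappa(\omega)(\nabla f)\cdot q_h(\omega)$ in the direction $h$. On almost every line parallel to $h$, the curve $t\mapsto\kappa(\omega+th)$ thus solves a transport equation on $[-\infty,\infty]^l$ with velocity $q_h(\omega+th)$. This velocity does not depend on the position. Testing against translates of $f$, we see that
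\begin{equation}\label{transl}
\kappa(\omega+th)\ \text{ is the translate of $\kappa(\omega)$ by }\ \int_0^tq_h(\omega+t'h)\,dt'
\end{equation}
for almost all $(\omega,t)$. Both sides are continuous in probability in $t$, so \eqref{transl} holds almost surely for each $t$. This is true for every smooth $h$.

Translations do not move infinite coordinates. By (F4), the conditional probability that $S^i$ is finite is therefore a constant, which is positive. Let $P^i(\omega)$ be the smallest median of $S^i$ under $\kappa(\omega)$ conditioned on $S^i\in\R$. By \eqref{transl},
\begin{equation}\label{incr}
P(\omega+th)-P(\omega)=\int_0^tq_h(\omega+t'h)\,dt' .
\end{equation}
The translate of $\kappa(\omega)$ by $-P(\omega)$ is thus invariant under smooth shifts, and is constant by (F4). In other words, $S-P(X)$ is independent of $X$.

To see that $P$ is a polynomial, take a smooth orthonormal basis $(b_i)$ of the Cameron--Martin space and an independent copy $X'$ of $X$. Let
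\[
X_m=X+\sum_{i\le m}(X'(b_i)-X(b_i))\,b_i .
\]
Applying \eqref{incr} $m$ times shows that $P(X_m)-P(X)$ is a polynomial of $(X,X')$ of degree at most $n_0$. Approximating $P$ by cylinder functions shows that $P(X_m)\to P(X')$ in probability. By (F2), $P(X')-P(X)$ is a polynomial, and hence so is $P$. By \eqref{incr}, $\partial_hP=q_h$. We subtract its mean from $P$.

\vspace{0.2cm}
\noindent\textit{Step 6: Locality.}
Let $\Psi=\wick{X(h_2)\cdots X(h_n)}$, where $h_2$ and $h$ have disjoint supports. Then
\[
\E[P\ \wick{X(h)X(h_2)\cdots X(h_n)}]=\E[P\,\partial_h^*\Psi]=\E[q_h\Psi].
\]
This vanishes if $n>n_0$. Otherwise it is a limit of $\E[q_\delta\Psi]=\sum_j\E[D_j\Psi]$. For small $\delta$, none of the cubes $Q_j$ that were kept meets the support of $h_2$. The covariance of $X(h_2)$ with $\langle X,\psi\rangle+\alpha g_j+\alpha'g_j'\in\cG_j$ is then $\alpha c\langle e_j,h_2\rangle_{H^s}$. By \eqref{angle} and (F1),
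\[
\|\E[\Psi|\sigma(\cG_j)]\|_2\le C|\langle e_j,h_2\rangle_{H^s}| .
\]
Cauchy--Schwarz and \eqref{bessel} give $|\sum_j\E[D_j\Psi]|\le\eta\to0$. So $P$ is local.
\end{proof}

\subsection{The stochastic neural field equation: classification of the limits}\label{sec:class}

Let $W$ be the $H^{-N}$-valued Wiener process with spatial covariance $R$, and let $\gamma$ be its law on $C([0,T];H^{-N})$. For a path $U$ in this space put
\[
Z[U](t)=U(t)-\int_0^te^{-(t-t')}U(t')\,dt' .
\]
Then $Z:=Z[W]$ solves $dZ=-Z\,dt+dW$. For $t>0$, $Z(t)$ has the law of a positive multiple of $X$, so we may speak of its local Wick polynomials and Wick powers.

Let $K_\eps$ denote convolution with $\eps^{-N}\varphi(\cdot/\eps)$. We consider
\begin{equation}\label{NFeps}
\begin{aligned}
dY_\eps(t)&=[-Y_\eps(t)+A_\eps(t)]\,dt+K_\eps\,dW(t),\qquad Y_\eps(0)=0,\\
A_\eps(t,x)&=\int_{\T^N}\Gamma_\eps\big(t,x,y,Y_\eps(t,y)\big)\,dy,
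\end{aligned}
\end{equation}
under the following hypotheses.
\begin{itemize}
\item[(H1)] $\varphi\in C^N(\R^N)$ is supported in the unit ball, $\int\varphi=1$, and $|\hat\varphi(k)|\ge c\langle k\rangle^{-m}$ on $\R^N$ for some $c>0$ and $m>N$. We put $r=s+m$.
\item[(H2)] For each $\eps$, the map $(t,y,a)\mapsto\Gamma_\eps(t,\cdot,y,a)\in H^r$ is Borel, bounded and uniformly Lipschitz in $a$. The bounds may depend on $\eps$ in any way.
\end{itemize}
An example for (H1) is the normalized product of a Bessel kernel of high order with a smooth, compactly supported, positive definite function. The main example for (H2) is $\Gamma_\eps=w_\eps(x,y)G_\eps(a)$, but sums of such terms and time-dependent counterterms are also allowed. A bounded initial condition $Y_0$ can be absorbed into $\Gamma_\eps$ by subtracting $e^{-t}Y_0$ from $Y_\eps$. Equation \eqref{NFeps} has a unique solution, because $Y_\eps-K_\eps Z$ solves a Lipschitz differential equation in $H^r$.

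Our only assumption that is uniform in $\eps$ is tightness of the input. For a fixed smooth kernel $w$, it holds as soon as the firing rates $G_\eps(Y_\eps)$ are tight in $L^2(0,T;H^{-n})$ for some $n$.

\begin{thm}\label{thm:main}
Let $0\le s<N/2$. Assume {\rm(H1)} and {\rm(H2)}, and suppose that the laws of $A_\eps$ are tight on $L^2(0,T;H^r)$. Then every sequence $\eps\to0$ has a subsequence along which $(W,A_\eps,Y_\eps)$ converges in law to a triple $(W,A,Y)$ with the following properties.
\begin{itemize}
\item[(i)] $dY=[-Y+A]\,dt+dW$ and $Y(0)=0$. The law of $Y$ on $C([0,T];H^{-N})$ is absolutely continuous with respect to that of $Z$.
\item[(ii)] There is a set $\cT\subset(0,T]$ of full measure, and for $t\in\cT$, $x\in\T^N$ a deterministic local Wick polynomial $P_{t,x}$ of degree at most $d$, such that
\begin{equation}\label{limit}
A(t,x)=P_{t,x}(Y(t))+\xi(t,x),
\end{equation}
where the family $(\xi(t,x))_{t\in\cT,\,x\in\T^N}$ is independent of $W$.
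\item[(iii)] If $N\le4$, then $P_{t,x}(Y(t))=\sum_{n=1}^d\langle w_n(t,x,\cdot),\wick{Y(t)^n}\rangle$ for some distributions $w_n(t,x,\cdot)$. If $s\le N/4$, and in particular for space-time white noise, then in every dimension
\[
A(t,x)=\langle w_1(t,x,\cdot),Y(t)\rangle+\xi(t,x).
\]
\end{itemize}
\end{thm}

The polynomials are those of the Gaussian field $Z(t)$. By (i), they can be evaluated at $Y(t)$.

\begin{proof}
Pass to a subsequence along which $(W,A_\eps)$ converges in law to $(W,A)$. Then $Y_\eps$ converges jointly to $Y=Z[U]$, where $U=W+\int_0^\cdot A$. By Skorokhod's representation and a further extraction, there are a jointly measurable version of $A$ and a set $\cT$ of full measure with the following property: the convergence also holds jointly with that of $A_\eps(t)$ to $A(t)$ in $H^r$, for any finite number of times $t\in\cT$. Below, $\|\cdot\|$ is the norm of $L^2(0,T;H^s)$.

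\vspace{0.2cm}
\noindent\textit{Step 1: Opening the loop.}
By (H1), the operators $K_\eps^{-1}:H^r\to H^s$ are uniformly bounded and converge strongly to the inclusion. So $B_\eps:=K_\eps^{-1}A_\eps$ converges to $A$ in $L^2(0,T;H^s)$, jointly in law with the other variables. Put $U_\eps=W+\int_0^\cdot B_\eps$. Then $Y_\eps=K_\eps Z[U_\eps]$. We may thus regard $A_\eps$ and $B_\eps$ as bounded adapted functionals on path space, evaluated at $U_\eps$. By Girsanov's theorem, the law of $U_\eps$ is
\[
\bP_\eps=\cE(B_\eps)\gamma,\qquad
\cE(B):=\exp\Big(\int_0^T\langle B,dU\rangle_{H^s}-\tfrac12\|B\|^2\Big).
\]
Since $\cE(B)^2=\cE(2B)e^{\|B\|^2}$, every event $\mathcal A$ satisfies
\begin{equation}\label{contig}
\bP_\eps(\mathcal A\cap\{\|B_\eps\|\le L\})\le e^{L^2/2}\gamma(\mathcal A)^{1/2}.
\end{equation}

Consider indices $\iota=(t,\ell)$, where $t\in\cT$ and $\ell$ is a continuous linear form on $H^r$. Put $S_\eps^\iota=\ell(A_\eps(t))$. This is an additive functional of $Z[U](t)$ of range $\eps$. It is tight under $\bP_\eps$, and so is $\|B_\eps\|$. By \eqref{contig}, $\liminf_\eps\gamma(|S_\eps^\iota|\le L)>0$ for some $L$.

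\vspace{0.2cm}
\noindent\textit{Step 2: The limit under $\gamma$.}
Fix a free ultrafilter on our sequence. For a finite set $F$ of indices, let $\bQ_F$ be the limit along it of the $\gamma$-law of $(U,(S_\eps^\iota)_{\iota\in F})$, where the $S_\eps^\iota$ take values in $[-\infty,\infty]$. These laws are consistent, and each is also a limit along a subsequence.

Let $t_1,\dots,t_p$ be the times occurring in $F$. Under $\gamma$, the vector $(Z[U](t_i))_i$ is an invertible linear combination of the components of a vector $X$ of $p$ independent copies of the field. Since $S_\eps$ is a function of $X$, the variables $U$ and $S$ are conditionally independent given $X$ under $\bQ_F$. By Step 1, Theorem \ref{thm:add} applies. It gives centered polynomials $P_\iota$ such that
\begin{equation}\label{indep}
\xi:=(S^\iota-P_\iota)_{\iota\in F}\quad\text{is independent of $U$ under $\bQ_F$.}
\end{equation}
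A non-zero finite measure on $\R$ differs from all its non-trivial translates. So $P_\iota$ is determined by the joint law of $(U,S^\iota)$, and does not depend on $F$. Taking $F=\{\iota\}$ shows that $P_\iota$ is a local Wick polynomial of $Z[U](t)$ alone. Lemma \ref{lem:local} gives its degree and its form.

\vspace{0.2cm}
\noindent\textit{Step 3: Sampling the input.}
Let $\pi_n$ be the projection on the Fourier modes $|k|\le n$. For a grid $t_1<t_2<\dots$ in $\cT$, let $A^n$ equal $\pi_nA(t_i)$ on $[t_i,t_{i+1})$ and $0$ before $t_1$. We can choose grids of mesh $1/n$ such that $\|A^n-A\|\to0$ in probability. To see this, average over the offset of the grid and use the continuity of translations in $L^2$.

Define $A_\eps^n$ from $A_\eps$ in the same way, and put $\bP_\eps^n=\cE(A_\eps^n)\gamma$. Under $\bP_\eps$,
\[
\log\frac{d\bP_\eps^n}{d\bP_\eps}=\int_0^T\langle A_\eps^n-B_\eps,dW\rangle_{H^s}-\tfrac12\|A_\eps^n-B_\eps\|^2 ,
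\]
and $\|A_\eps^n-B_\eps\|$ converges in law to $\|A^n-A\|$. A stochastic integral is small in probability when its quadratic variation is. Therefore, in total variation norm,
\begin{equation}\label{TV}
\eta_n:=\limsup_{\eps\to0}\|\bP_\eps^n-\bP_\eps\|_{TV}\longrightarrow0\qquad(n\to\infty).
\end{equation}

\vspace{0.2cm}
\noindent\textit{Step 4: Closing the loop.}
Fix a finite set $F_0$ of indices. Let $F$ consist of $F_0$ and the finitely many indices needed to write down $A_\eps^n$. Then $\cE(A_\eps^n)=\cE_n(U,S_\eps)$ for a continuous function $\cE_n$ on $C([0,T];H^{-N})\times\R^F$ that does not depend on $\eps$.

Let $\Psi(U,S)$ be bounded and continuous, and vanish for large $|S|$. Then $\Psi\cE_n$ is bounded by $C\exp(C\sup_t\|U(t)\|_{H^{-N}})$, which is $\gamma$-integrable. So $\bP_\eps^n(\Psi)\to\bQ_F(\Psi\cE_n)$ along the subsequence that defines $\bQ_F$. Meanwhile $\bP_\eps(\Psi)$ converges to the expectation of $\Psi$ under the true limit law, that of $(U,(\ell(A(t)))_{(t,\ell)\in F})$. By \eqref{TV}, this law is within $\eta_n$ in total variation of
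\[
\bQ^n:=\cE_n\,1_{\{S\in\R^F\}}\,\bQ_F .
\]
In particular, the law of $U$ is a total variation limit of measures that are absolutely continuous with respect to $\gamma$. This proves (i), and $\xi^\iota=\ell(A(t))-P_\iota(Y(t))$ is now well defined for the true limit.

Condition $\bQ_F$ on a finite value of $\xi$. By \eqref{indep}, $U$ still has law $\gamma$, and $A^n$ becomes an adapted step functional of $U$. By successive conditioning on the Gaussian increments, $\cE_n$ has conditional mean one, and under the tilted conditional law $U-\int_0^\cdot A^n$ has law $\gamma$. Thus the image of $\bQ^n$ under $(U-\int_0^\cdot A^n,\xi)$ is the product of $\gamma$ with some measure.

It follows that the true law of $(U-\int_0^\cdot A^n,(\xi^\iota)_{\iota\in F_0})$ is within $2\eta_n$ of $\gamma\otimes\mathrm{Law}((\xi^\iota)_{\iota\in F_0})$. As $n\to\infty$, $U-\int_0^\cdot A^n\to W$ in probability. So $(\xi^\iota)_{\iota\in F_0}$ is independent of $W$. Taking for $\ell$ the evaluation at $x$, which is continuous on $H^r$, proves (ii) and (iii).
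\end{proof}

\begin{rem}[External stimuli]\label{rem:stim}
Add a deterministic stimulus $I\in L^2(0,T;H^r)$ to the drift in \eqref{NFeps}. This amounts to shifting $W$ by $\int_0^\cdot K_\eps^{-1}I$, which multiplies the law by a Cameron--Martin density. These densities converge in $L^1$ and are functions of $W$ only. The stimulated fields therefore converge along the same subsequence, and \eqref{limit} holds with the same polynomials and the same law of $\xi$. So no nonlinear response is hidden in $\xi$.
\end{rem}

\subsection{Nonlinear limits}

We now check that the bound on the degree is exact, using the decomposition of Da Prato and Debussche \cite{DD}. The second example is the usual ring kernel.

\begin{prop}\label{prop:sharp}
Assume {\rm(H1)} and let $2\le n<N/\beta$. Suppose that either
\begin{itemize}
\item[(a)] $w(x,y)=u(x)v(y)$, where $u,v$ are smooth, non-zero and have disjoint supports; or
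\item[(b)] $n=2$ and $w(x,y)=\cos2\pi(x_1-y_1)$.
\end{itemize}
Then there are gains $G_\eps(t,a)$ such that $\Gamma_\eps=wG_\eps$ satisfies {\rm(H2)} and $A_\eps$ converges in probability in $L^2(0,T;H^r)$ to
\[
A(t,x)=\langle w(x,\cdot),\wick{Y(t)^n}\rangle .
\]
This limit has no representation \eqref{limit} by polynomials of degree less than $n$.
\end{prop}

\begin{proof}
First let $G_\eps(t,\cdot)$ be the $n$th Hermite polynomial whose variance parameter is the variance of $K_\eps Z(t,y)$. With $V_\eps=Y_\eps-K_\eps Z$, the equation reads
\[
\partial_tV_\eps=-V_\eps+A_\eps,\qquad
A_\eps(t,x)=\sum_{j=0}^n\binom nj\big\langle w(x,\cdot)V_\eps^{n-j},\wick{(K_\eps Z)^j}\big\rangle .
\]
For $j\le n$ we have $R^j\in L^1$. By dominated convergence in Fourier space, $\langle\psi,\wick{(K_\eps Z)^j}\rangle\to\langle\psi,\wick{Z^j}\rangle$ in $L^2(\Omega\times[0,T])$ for every smooth $\psi$.

In case (a), $V_\eps$ is a multiple of $u$, so only the term $j=n$ remains. In case (b), $V_\eps$ is a combination of $\cos2\pi x_1$ and $\sin2\pi x_1$. Its square has no first harmonic, so the term $j=0$ vanishes. The two coefficients of $V_\eps$ then solve a linear system whose coefficients converge in probability in $L^2(0,T)$. In both cases the solution is global, and $(V_\eps,A_\eps)$ converges in probability.

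Now truncate the argument of $G_\eps$ at a level that $|Y_\eps|$ exceeds on $[0,T]\times\T^N$ with probability at most $\eps$. This gives (H2) without changing the limit. The binomial formula for $K_\eps Y=K_\eps Z+K_\eps V$, where $V=\lim V_\eps$, identifies $A$ as stated.

Finally, $A$ and $Y$ are functions of $W$. In any representation \eqref{limit}, $\xi$ is then both a function of $W$ and independent of it, and so is deterministic. The difference between $P_{t,x}$ and $\langle w(x,\cdot),\wick{(\,\cdot\,)^n}\rangle$ is thus constant on a set of positive Gaussian measure. By (F2) it is constant.
\end{proof}

\section{Stochastic neural fields with fixed coefficients}\label{sec:fixed}

We turn to multiplicative noise on $\R^N$, in the random field setting of \cite{FI}. Now $W$ is a space-time white noise, and $W^\varphi(t,x)=\int_0^t\int\varphi(x-y)W(dt'dy)$ for some non-zero $\varphi\in L^1\cap L^2$. We assume the following.
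\begin{itemize}
\item[(H3)] $\sigma$ is Lipschitz. $G$ is bounded by $C_G$ and is $C_G$-Lipschitz. The initial condition $Y_0$ is deterministic, Borel and bounded. The kernel $w$ is Borel, and the $L^1$ and $L^2$ norms of $w(x,\cdot)$ are at most $C_w$ for all $x$.
\end{itemize}
By \cite[Section 3.3]{FI}, the It\^o equation \eqref{NF} driven by $W^\varphi$ has a unique solution with second moments bounded on $[0,T]\times\R^N$. Put
\[
\lambda=\|\varphi\|_{L^2},\qquad\theta=\|\varphi\|_{L^1}/\|\varphi\|_{L^2}.
\]
For each $x$, $B^x=W^\varphi(\cdot,x)/\lambda$ is a standard Brownian motion, and
\[
dY(t,x)=[A(t,x)-Y(t,x)]\,dt+\lambda\sigma(Y(t,x))\,dB^x_t,
\]
where $A$ is the synaptic input. The white noise limit corresponds to $\varphi_\eps=\eps^{-N}\varphi(\cdot/\eps)$ with $\int\varphi=1$. In that limit $\lambda\to\infty$ and $\theta=O(\eps^{N/2})$.

\subsection{Reduction to a single site}

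For a bounded adapted process $a$ and $y\in\R$, let $X^{\lambda,a,y}$ be the real diffusion
\begin{equation}\label{scalar}
dX_t=(a(t)-X_t)\,dt+\lambda\sigma(X_t)\,dB_t,\qquad X_0=y .
\end{equation}
Since $\sigma$ is Lipschitz, the difference of two such processes has no local time at $0$ \cite[Chapter IX]{RY}. Tanaka's formula gives
\begin{equation}\label{L1}
\E|X_t^{\lambda,a,y}-X_t^{\lambda,a',y'}|\le e^{-t}|y-y'|+\int_0^te^{-(t-t')}\E|a(t')-a'(t')|\,dt' ,
\end{equation}
whatever the size of the noise. By Picard iteration there is thus a unique bounded Borel function $\bar A^\lambda$ such that
\begin{equation}\label{MF}
\bar A^\lambda(t,x)=\int w(x,y)\,\E\,G\big(X_t^{\lambda,\bar A^\lambda(\cdot,y),Y_0(y)}\big)\,dy .
\end{equation}
The iterates converge at a rate that does not depend on $\lambda$ or $\sigma$. Let $\bar Y(\cdot,x)$ solve \eqref{scalar} with $a=\bar A^\lambda(\cdot,x)$, $y=Y_0(x)$ and $B=B^x$.

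\begin{lem}\label{lem:MF}
Assume {\rm(H3)}. For bounded Borel $f$ and $\psi\in L^1\cap L^2$,
\begin{equation}\label{var}
\operatorname{Var}\int\psi(y)f(\bar Y(t,y))\,dy\le\theta^2\|f\|_\infty^2\|\psi\|_{L^2}^2 .
\end{equation}
Moreover, with $C$ depending only on $T$, $C_w$ and $C_G$,
\[
\sup_{t\le T,\,x}\Big(\E|Y(t,x)-\bar Y(t,x)|+\E|A(t,x)-\bar A^\lambda(t,x)|\Big)\le C\theta .
\]
\end{lem}

\begin{proof}
The Brownian motions $B^y$ and $B^{y'}$ have correlation $\rho(y-y')$, where $\rho=\lambda^{-2}\varphi*\varphi(-\,\cdot)$ satisfies $\|\rho\|_{L^1}\le\theta^2$. By (F1), the covariance of $f(\bar Y(t,y))$ and $f(\bar Y(t,y'))$ is at most $\|f\|_\infty^2|\rho(y-y')|$. Young's inequality gives \eqref{var}.

Put $e(t)=\sup_x\E|Y(t,x)-\bar Y(t,x)|$. By \eqref{MF} and \eqref{var}, $\E|A(t,x)-\bar A^\lambda(t,x)|\le C_wC_G(e(t)+\theta)$. We conclude with \eqref{L1} and Gronwall's lemma.
\end{proof}

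\subsection{The strong noise limit at a single site}

Let $\cZ=\{z:\sigma(z)=0\}$. For a probability measure $\mu$ on $\R$, define the flux
\[
J(a,\mu,z)=\max\big\{(a-z)\,\mu([z,\infty)),\ (a-z)\,\mu((z,\infty))\big\}.
\]
For $z\le z'$ let $f_{z,z'}(u)=(u-z)^+-(u-z')^+$.

\begin{defin}
Let $a:[0,T]\to\R$ be bounded and Borel, and let $y\in\R$. A Borel family $(\mu_t)_{0<t\le T}$ of probability measures, all carried by one bounded subset of $\cZ$, solves the \emph{kinetic equation} with data $(a,y)$ if, for all $t>0$ and all $z<z'$ in $\cZ$,
\begin{equation}\label{kin}
\mu_t(f_{z,z'})=e^{-t}f_{z,z'}(y)+\int_0^te^{-(t-t')}\big[J(a(t'),\mu_{t'},z)-J(a(t'),\mu_{t'},z')\big]dt' .
\end{equation}
\end{defin}

When $\cZ$ is discrete, \eqref{kin} is the forward equation of a jump process. For consecutive zeros $z<z'$, the process jumps from $z$ to $z'$ at rate $(a-z)^+/(z'-z)$, and from $z'$ to $z$ at rate $(z'-a)^+/(z'-z)$.

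\begin{prop}\label{prop:kin}
Let $\sigma$ be Lipschitz with $\cZ\neq\emptyset$. The kinetic equation has a unique solution $\mu^{a,y}$. For each $t\in(0,T]$, the law of $X_t^{\lambda,a,y}$ converges weakly to $\mu_t^{a,y}$ as $\lambda\to\infty$.
\end{prop}

\begin{proof}
\textit{Uniqueness:}
Let two solutions be carried by $\cZ_0=\cZ\cap[z_-,z_+]$, where $z_\pm\in\cZ$. To a solution $\mu$ associate
\[
H(t,z)=\int(u-z)^+\mu_t(du)+\int_0^te^{-(t-t')}J(a(t'),\mu_{t'},z_+)\,dt' .
\]
This function is convex in $z$ and affine on each component of $\R\setminus\cZ_0$, with slopes $-1$ and $0$ on the two unbounded ones. By \eqref{kin}, $(\partial_t+1)H=J(a,\mu_t,z)$ for $z\in\cZ_0$. So $H$ is locally Lipschitz up to $t=0$, where its values are determined by $y$. The definition of $J$ and affine interpolation give, for every $z\in\R$ and almost every $t$,
\[
(\partial_t+1)H\ge(a-z)\,\mu_t((z,\infty))=-(a-z)\,\partial_z^+H .
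\]
Hence $e^tH$ is non-decreasing along the solutions of $\dot z=a-z$.

Let $\tilde H$ correspond to the second solution. The function $m(t)=\max_z(H-\tilde H)(t,z)$ is Lipschitz, $m(0)=0$, and the maximum is attained in $\cZ_0$. Let $t$ be a Lebesgue point of $a$ at which $m$ is differentiable, and let $z\in\cZ_0$ be a maximizer. The solution of $\dot z=a-z$ through $(t,z)$ is at $z_h=z-h(a(t)-z)+o(h)$ at time $t-h$. Since $\tilde H(t,z)\ge e^{-h}\tilde H(t-h,z_h)$,
\[
m(t)-e^{-h}m(t-h)\le H(t,z)-e^{-h}H(t-h,z_h).
\]
Put $j(t')=J(a(t),\mu_{t'},z)$. Convexity gives $H(t-h,z_h)\ge H(t-h,z)+hj(t-h)+o(h)$. The equation at $z$ gives $H(t,z)-e^{-h}H(t-h,z)=\int_{t-h}^tj+o(h)$. Therefore
\[
m'(t)+m(t)\le\liminf_{h\downarrow0}\big(\bar j(h)-j(t-h)\big),\qquad\bar j(h):=\frac1h\int_{t-h}^tj .
\]
The expression in brackets equals $-h\bar j'(h)$ for almost every $h$. Its lower limit cannot be positive, since $\bar j$ is bounded. So $m\le0$. By symmetry $H=\tilde H$, and the two solutions agree.

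\vspace{0.2cm}
\noindent\textit{Existence and convergence:}
Write $X=X^{\lambda,a,y}$. A zero of $\sigma$ is a constant solution of \eqref{scalar} for a constant drift, so \eqref{L1} bounds $\E|X_t|$ uniformly in $\lambda$ and $t$. Let $H^\lambda(t,z)=\E(X_t-z)^+$. By Tanaka's formula, in the sense of distributions in $t$,
\begin{equation}\label{tanaka}
(\partial_t+1)H^\lambda(t,z)\ge(a(t)-z)\,\bP(X_t>z).
\end{equation}
Equality holds for $z\in\cZ$, where the local time vanishes because $\sigma$ is Lipschitz.

Thus $e^tH^\lambda(t,z)+C_zt$ is non-decreasing in $t$, while $H^\lambda$ is convex and $1$-Lipschitz in $z$. By Helly's theorem, every sequence $\lambda\to\infty$ has a subsequence along which $H^\lambda$ converges pointwise to some $H$. The laws of $X_t$ then converge to probability measures $\mu_t$ with $\mu_t(f_{z,z'})=H(t,z)-H(t,z')$.

It\^o's formula for $f(u)=\sqrt{1+u^2}$ gives $\int_0^T\E[(\sigma^2f'')(X_t)]\,dt\le C\lambda^{-2}$. So $\mu_t(\cZ)=1$ for almost every $t$. To reach every $t>0$, let $z\notin\cZ$. By convexity, $H(t,z)$ is at most the affine interpolation of $H(t,\cdot)|_{\cZ}$, taken with slope $-1$ or $0$ on an unbounded gap. Equality holds for almost every $t$. The interpolation is continuous in $t$, and $H(t,z)\ge\limsup_{t'\uparrow t}H(t',z)$. So equality holds for all $t>0$, and $\mu_t(\cZ)=1$.

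If $\cZ$ contains a point $z\ge\max(|y|,\|a\|_\infty)$, then equality in \eqref{tanaka} gives $X_t\le z$. Otherwise $\cZ$ is bounded above. The same reasoning applies from below, so the $\mu_t$ are carried by a bounded set.

Finally, let $z\in\cZ$. Equality in \eqref{tanaka} and the portmanteau theorem give $(\partial_t+1)H(\cdot,z)\le J(a,\mu_t,z)$, and the left side is a bounded function. If $z'$ is not an atom of $\int_0^T\mu_t\,dt$, then \eqref{tanaka} gives
\[
(\partial_t+1)H(\cdot,z')\ge(a-z')\,\mu_t((z',\infty)).
\]
Letting $z'\uparrow z$ and $z'\downarrow z$ shows that $(\partial_t+1)H(\cdot,z)$ dominates both terms in the definition of $J$. It therefore equals $J(a,\mu_t,z)$, and \eqref{kin} follows. By uniqueness, the whole family converges.
\end{proof}

When $\sigma$ has no zeros, the data are forgotten.

\begin{lem}\label{lem:forget}
Let $\sigma$ be Lipschitz with $\cZ=\emptyset$, and let $G$ be continuous with finite limits at $\pm\infty$. Then, for each $M$ and uniformly over $y$ and deterministic $a$ with $|y|,\|a\|_\infty\le M$,
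\[
\int_0^T\big|\E\,G(X_t^{\lambda,a,y})-\E\,G(X_t^{\lambda,0,0})\big|\,dt\longrightarrow0\qquad(\lambda\to\infty).
\]
\end{lem}

\begin{proof}
By the comparison theorem, both processes lie between $X^\pm=X^{\lambda,\pm M,\pm M}$. The function
\[
\Delta^\lambda(z)=\int_0^T\big[\bP(X_t^+>z)-\bP(X_t^->z)\big]dt
\]
takes values in $[0,T]$ and has integral $2MT$.

By It\^o's formula, any vague limit $\nu^\pm$ of the occupation measures $\int_0^T\bP(X_t^\pm\in\cdot)\,dt$ satisfies $\nu^\pm(\sigma^2f'')=0$ for all $f\in C_c^\infty$. So $\sigma^2\nu^\pm$ has a non-negative affine density, which must be a constant $c^\pm$. Along a further subsequence, $\Delta^\lambda$ thus converges pointwise to a function of the form $c-(c^+-c^-)\int_0^z\sigma^{-2}$. This function is monotone, and it is integrable on $\R$ by Fatou's lemma. Hence it vanishes, and $\Delta^\lambda\to0$ pointwise.

If $G'$ is bounded with compact support, the quantity in the statement is at most $\int|G'|\Delta^\lambda$, which tends to $0$. The general case follows by uniform approximation.
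\end{proof}

\subsection{The stochastic neural field equation driven by white noise}

\begin{thm}\label{thm:fixed}
Assume {\rm(H3)}, and let $\varphi\in L^1\cap L^2$ with $\int\varphi=1$. Let $Y_\eps$ solve the It\^o equation \eqref{NF} driven by $W^{\varphi_\eps}$, and let $A_\eps$ be its synaptic input.
\begin{itemize}
\item[(i)] If $\cZ\ne\emptyset$, there is a unique bounded Borel function $A^*$ on $(0,T]\times\R^N$ such that
\[
A^*(t,x)=\int w(x,y)\,\mu_t^y(G)\,dy,\qquad\mu^y:=\mu^{A^*(\cdot,y),Y_0(y)} .
\]
For all $t\in(0,T]$, $x\in\R^N$, $\psi\in L^1$ and bounded Lipschitz $f$,
\[
A_\eps(t,x)\to A^*(t,x),\qquad\int\psi(y)f(Y_\eps(t,y))\,dy\to\int\psi(y)\mu_t^y(f)\,dy
\]
in $L^1(\Omega)$ as $\eps\to0$. The limit does not depend on $\varphi$, and depends on $\sigma$ only through $\cZ$.
\item[(ii)] If $\cZ=\emptyset$ and $G$ has limits at $\pm\infty$, then
\[
\sup_x\int_0^T\E\Big|A_\eps(t,x)-g_\eps(t)\int w(x,y)\,dy\Big|\,dt\longrightarrow0,
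\]
where $g_\eps(t)=\E\,G(X_t^{\lambda,0,0})$, with $\lambda=\|\varphi_\eps\|_{L^2}$, depends neither on $w$ nor on $Y_0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Letting $\lambda\to\infty$ in \eqref{L1} gives $|\mu_t^{a,y}(G)-\mu_t^{a',y}(G)|\le C_G\int_0^t|a-a'|$. So $A^*$ is obtained by Picard iteration, and is unique.

By induction, each Picard iterate for \eqref{MF} converges boundedly and pointwise on $(0,T]\times\R^N$ to the corresponding iterate for $A^*$. Indeed, \eqref{L1} allows us to replace the drift by its limit, and then Proposition \ref{prop:kin} and dominated convergence apply. Since the iteration converges uniformly in $\lambda$, we get $\bar A^\lambda\to A^*$ pointwise. In the same way, $\E f(\bar Y(t,y))\to\mu_t^y(f)$. Lemma \ref{lem:MF} now gives both limits when $\psi\in L^1\cap L^2$, and the case $\psi\in L^1$ follows by density.

(ii) Apply Lemma \ref{lem:forget} in \eqref{MF}, with $M=\max(\|Y_0\|_\infty,C_wC_G)$, and then use Lemma \ref{lem:MF}.
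\end{proof}

\noindent\textbf{Example 1: Linear noise.}
Let $\sigma(a)=\sigma_0a$ with $\sigma_0\ne0$. This is the coefficient used in \cite{BW}, read here in the It\^o sense. Then $\cZ=\{0\}$ and $A^*(t,x)=G(0)\int w(x,y)\,dy$. Every front is extinguished at once.

\vspace{0.3cm}
\noindent\textbf{Example 2: Two zeros.}
Let $\cZ=\{0,1\}$, let $w\ge0$ with $\int w(x,y)\,dy=1$, and let $G$ and $Y_0$ take values in $[0,1]$. Then $p(t,x)=\mu_t^x(\{1\})$ starts from $Y_0$ and solves
\[
\partial_tp=-p+\int w(x,y)\big[G(0)+(G(1)-G(0))\,p(t,y)\big]dy .
\]
The sigmoid is replaced by its chord.

\vspace{0.3cm}
\noindent\textbf{Example 3: A threshold that survives.}
With the same $w$, let $\cZ=\{0,\frac13,\frac23,1\}$, and let $G$ equal $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. Then $A^*\equiv0$ whenever $Y_0$ takes values in $[0,\frac13]$, and $A^*\equiv1$ whenever it takes values in $[\frac23,1]$. The limit is nonlinear and bistable.

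\section{Comparison of the two approaches}\label{sec:comp}

The two approaches show in different ways why a white noise limit does not combine a random input with a nonlinear response.

With a fixed gain and kernel it is the randomness that is lost. The constant in Lemma \ref{lem:MF} involves neither $\sigma$ nor $\lambda$. The input is therefore within $O(\eps^{N/2})$ of a deterministic function even if $\sigma$ is allowed to depend on $\eps$ in an arbitrary way. A nonlinear response can remain, as in Example 3, but it belongs to a kinetic equation. For constant non-zero $\sigma$ the response is lost too, by Theorem \ref{thm:fixed}(ii).

For additive noise one may try to restore both by amplifying or reshaping the gain. Theorem \ref{thm:main} shows how far this can go. A linear response and an independent input may appear, but a nonlinear response requires $R^2$ to be integrable. For the Wick square itself this is the familiar point at which the variance blows up. The theorem says that no other choice of gain does better.

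Finally, taking a Dirac kernel in the Hilbert space formulation of \cite[Section 2]{FI} does not avoid these conclusions. The driving process there has a trace-class covariance, and so is not white.

\section{Conclusion}\label{sec:concl}

In the settings considered here, the spatial smoothing in \eqref{NF} is part of the model. For additive noise with covariance $(1-\Delta)^{-s}$ on the torus there are three regimes. If $s>N/2$, any bounded Lipschitz gain is admissible \cite{FI}. If $N/4<s<N/2$, the nonlinearity of any limit with tight inputs is a local Wick polynomial of degree less than $N/(N-2s)$, and each such degree occurs. If $0\le s\le N/4$, any such limit is linear. For white It\^o noise and fixed coefficients, the input is asymptotically deterministic, and the zeros of $\sigma$ decide what remains of the interaction.

Some cases are not covered. Theorem \ref{thm:main} concerns additive noise and gains without memory. It excludes the logarithmic case $s=N/2$, as well as inputs so irregular in time that they are not tight in $L^2(0,T;H^r)$. It does not say which laws of $\xi$ occur. Theorem \ref{thm:fixed} describes the input and bounded functions of the voltage, but not the voltage itself as a distribution, and it does not treat the Stratonovich interpretation.

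\end{document}
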